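# The Limits of Approximation for Metric Load-Distance Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Load-distance balancing assigns users to servers so as to minimize the largest sum of a user's network delay and its server's congestion delay. Bortnikov, Cidon and Keidar gave a 2-approximation. This factor is optimal for arbitrary distances, but under the triangle inequality the known lower bound was 5/3. We show that, unless P = NP, no constant below 2 is achievable in either of two settings: general metrics in which each server's congestion delay equals its load, and the Euclidean plane with a step function shared by all servers.

We also bound how far below 2 one can go on instances with $N$ users and servers. In the first setting, a randomized polynomial-time algorithm achieves $2-\Omega(1/\log^2N)$, whereas for some constant $C$, the ratio $2-C/\log N$ is impossible unless NP ⊆ BPP. In the second setting, even $2-N^{-1+\nu}$ is NP-hard, for every fixed $0<\nu<1$.

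## 1 Introduction

A user of a geographically dispersed service waits both for the network and for the server. Sending the user to a remote, idle server trades one delay for the other. Bortnikov, Cidon and Keidar [3] formalized this tradeoff as the *load-distance balancing* problem, `LDB`. Their algorithm `BFlow` bounds each delay separately by the optimal cost, and hence loses a factor of 2. Their distributed algorithm `Ripple` inherits the ratio of the centralized procedure that it runs within each cluster. A better procedure would therefore improve both guarantees.

For arbitrary inputs, no better constant is possible [4]. However, the inputs that motivate the problem are structured. The system model of [3] places users and servers in the plane, and its case study sets each server's congestion delay equal to its load. We ask whether either restriction helps.

Neither restriction alone permits a constant below 2 (Section 4). In the plane, the lower bound holds with a single three-valued congestion function. In general metrics, it holds with the linear function of the case study. The latter result needs a robust obstruction, since linear congestion imposes no hard capacities, and an approximate solution may nearly double a server's load.

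The two settings differ in the lower-order term. In the plane, even an inverse-polynomial improvement over 2 is NP-hard. For linear congestion in a metric, we give an algorithm, `Shed`, that improves on 2 by $\Omega(1/\log^2N)$ (Section 5), and our lower bound limits the improvement to $O(1/\log N)$. Thus, unless NP ⊆ BPP, the best randomized polynomial-time ratio in this setting is
$$2-\frac1{(\log N)^{\Theta(1)}}.$$
We do not determine the exponent, which lies between 1 and 2.

## 2 Related Work

The NP-hardness proof in [3] uses dummy users to make each server choose between many nearby users and a few distant ones. All our reductions retain this idea.

The closest work is by Bortnikov, Khuller, Li, Mansour and Naor [4]. They show that 2 is optimal for general distance and delay functions, and prove a lower bound of 5/3 for metric distances. They also study the line and the average-delay objective. We know of no later improvement for the metric min-max problem. Theorems 1 and 3 each close the gap between 5/3 and 2.

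Our bounds for linear congestion rely on the hardness of set cover and label cover due to Dinur and Steurer [7], and of hypergraph vertex cover due to Dinur, Guruswami, Khot and Regev [6]. Lemma 1 is a variant of the set systems of Lund and Yannakakis [9]. Laying wires along a planar drawing is a standard device in geometric clustering (e.g., [8]). `Shed` uses Bansal's theorem [1], which combines Beck–Fiala rounding [2] with concentration.

## 3 Problem Definition

An instance consists of users $U$, servers $S$, distances $D$, and a non-decreasing congestion function $\delta_s$ for each server. Let $N=|U|+|S|$. An assignment $\lambda:U\to S$ has cost
$$\max_{u\in U}\Big(D(u,\lambda(u))+\delta_{\lambda(u)}\big(|\lambda^{-1}(\lambda(u))|\big)\Big),$$
and `LDB` asks for an assignment of minimum cost.

An instance is *metric* if its users and servers lie in a metric space, where several may share a point. It is *linear* if $\delta_s(i)=i$ for every $s$.

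By rescaling distances, a linear instance is equivalent to one with $\delta_s(i)=wi$, for any $w>0$. We then call $w$ the *mass* of a user. A server's *load* is the mass assigned to it, and its *radius* is the largest distance to one of its users. The cost is the maximum of radius plus load. The same terms apply to fractional assignments, where the radius counts every user with a positive share.

When we specify a metric by a weighted graph, we mean shortest-path distance, truncated at 2.

## 4 Hardness of Min-Max Delay Assignment

We begin with a short reduction that exposes the obstruction. To serve a distant user, an optimal solution must almost empty a server, while an approximate solution need only remove a little of its load. The approximate solution can therefore prepare many more servers for distant users. However, this advantage is not enough to overcome the logarithmic hardness of set cover.

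**Theorem 1** *For some constant $C$, it is NP-hard to approximate linear metric `LDB` within $2-C/\sqrt{\log N}$. In particular, every constant ratio below 2 is NP-hard.*

**Proof :** For set cover instances of size $m$, it is NP-hard to distinguish those having a cover of $\kappa$ sets from those requiring more than $\frac12\kappa\ln m$ sets [7]. Let $p=\lfloor\sqrt{\ln m}\rfloor$, and give each user mass $1/(pm)$.

For each set, create a server with co-located users of total mass 1. For each element, create one user, joined by edges of length 1 to the sets containing it. Place $\kappa p$ further servers at a *depot*, which is joined to every set server by an edge of length $1-1/p$.

Suppose that $\kappa$ sets form a cover. Send their co-located users to the depot, with mass $1/p$ per server, and let these sets serve the elements. All other users stay where they are. The cost is at most $1+1/p$.

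Conversely, consider an assignment of cost below $2-2/p$. Each element must be served by a set containing it, whose load is then below $1-2/p$. Distinct set servers are at least $2-2/p$ apart, so such a set sends mass exceeding $2/p$ to the depot. Every depot server has load below 1. Hence, the sets that serve elements form a cover of size below $\kappa p^2/2\le\frac12\kappa\ln m$.

The gap is $(2-2/p)/(1+1/p)\ge2-4/p$, and $N$ is polynomial in $m$. □

The approximate solution gains a factor of $p$ twice here. It removes less load from each set, and it fits more load into each depot server. In Appendix A.1 we eliminate the second gain, by routing load through relay servers whose use is governed by another hard covering problem.

**Theorem 2** *For some constant $C$, no randomized polynomial-time algorithm approximates linear metric `LDB` within $2-C/\log N$ with probability at least $2/3$, unless NP ⊆ BPP.*

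These metrics are not planar. With a non-convex congestion function, the plane already gives a stronger bound, proved in Appendix A.2.

**Theorem 3** *For every fixed $0<\nu<1$, it is NP-hard to approximate `LDB` in the Euclidean plane within $2-N^{-1+\nu}$. This holds when all servers share one congestion function, which takes the values $0$, $1$ and $2$.*

## 5 Shed: an Algorithm for Linear Congestion

In this section we describe `Shed`. Appendix B proves the following guarantee.

**Theorem 4** *For some constant $c_0>0$, a randomized polynomial-time algorithm approximates linear metric `LDB` within $2-c_0/\log^2N$ with probability at least $2/3$.*

### 5.1 Overview

Scale the optimal cost to 1. `BFlow` approaches cost 2 only at a server whose load and radius are both close to 1. Such a server must either give up its most distant users or shed a little load.

`Shed` solves a linear program, and concentrates the distant users of nearly full servers on a random subset of them. Each selected server sheds some nearby users. Their recipient may be nearly full too, in which case it sheds slightly more, and so on. We choose these chains by a random walk. The triangle inequality forces a nearly full, isolated server to export more than it imports. Hence, long chains are exponentially rare in aggregate.

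### 5.2 Detailed Description

The optimal cost has the form $T=D(u,s)+i$, with $1\le i\le|U|$. `Shed` tries every such value, abandons any attempt in which a step is undefined, and returns the best assignment found, including that of `BFlow`. We describe the attempt with the correct $T$.

Let $d=D/T$ and $w=1/T$. For a sufficiently small absolute constant $c>0$, set
$$h=\lceil\log_2N\rceil,\qquad a=\frac1{100},\qquad \eta=\frac{c^2}h,\qquad \varepsilon=\frac{c^3}{h^2},$$
$$r=3200\varepsilon,\qquad\gamma=2r+3\varepsilon,\qquad B=c/\varepsilon.$$

An *edge* is a user-server pair with $d(u,s)\le1-w$. An optimal assignment uses only edges. If $w>\varepsilon$, a max-flow computation finds an assignment along edges with loads at most 1. Its cost is at most $2-w$, and we are done. Assume from now on that $w\le\varepsilon$.

An edge is *long* if $d(u,s)>1-\eta$. A server is *isolated* if no other server is within distance $a$. The *core* $K_s$ of an isolated server $s$ consists of the users within distance $r$ of it. Cores are disjoint.

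An *arc* is a pair $(s,t)$ of distinct servers with $s$ isolated. It is *long* if $d(u,t)>1-\eta$ for all $u\in K_s$, and *short* otherwise.

**Phase 1 - relaxation.** Use nonnegative variables $x_{us}$ for edges, $y_s$ for servers, and $z_{ut}$ for edges whose user lies in a core. Variables of non-edges are zero. Write $\theta_s=1-w\sum_ux_{us}$, and solve
$$
\begin{aligned}
&\textstyle\sum_sx_{us}=1&&\text{for all }u,&&(1)\\
&\textstyle w\sum_ux_{us}/(1-d(u,s))\le1&&\text{for all }s,&&(2)\\
&ay_s/2\le\theta_s&&\text{for all }s,&&(3)\\
&x_{us}\le y_s&&\text{for long edges }(u,s),&&(4)\\
&\textstyle w\sum_{u:\,(u,s)\text{ long}}x_{us}\le\eta y_s&&\text{for all }s,&&(5)\\
&\textstyle\sum_tz_{ut}=y_s&&\text{for isolated }s\text{ and }u\in K_s,&&(6)\\
&\textstyle w\sum_uz_{ut}\le(1-a/2)y_t&&\text{for all }t,&&(7)\\
&\textstyle w\sum_{u\in K_s}z_{ut}\le\eta y_s&&\text{for long arcs }(s,t).&&(8)
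\end{aligned}
$$

An isolated server is *tight* if $\theta_s<4\varepsilon$, *middle* if $4\varepsilon\le\theta_s<\eta$, and *roomy* otherwise. For tight $s$ and $t\ne s$, define
$$g_{st}=w\sum_{u\in K_s}x_{us}z_{ut},\qquad \mathrm{out}(s)=\sum_{t\ne s}g_{st},\qquad \mathrm{in}(t)=\sum_{s\ne t\text{ tight}}g_{st}.$$
A tight server is a *spreader* if $\mathrm{out}(s)>0$ and at least an $a/8$ fraction of $\mathrm{out}(s)$ lies on long arcs to middle servers.

A *walk* starts at a tight server with $y_s>0$. It stops as soon as it is at a spreader or a non-tight server. At any other server $s$, it chooses an arc $(s,t)$ with probability proportional to $g_{st}$, excluding long arcs to middle servers. For middle $t$, let $\pi_{st}$ be the probability that the walk from $s$ ends at $t$, taken to be zero if $y_s=0$. These probabilities are computed by solving a linear system.

**Phase 2 - choosing quiet servers.** Let $x^\circ_{us}=x_{us}$ if $(u,s)$ is long and $s$ is tight or middle, and let $x^\circ_{us}=0$ otherwise. Put $q_u=\sum_sx^\circ_{us}$. A user is *ordinary* if $q_u<1/2$, and for such a user we set $x'_{us}=(x_{us}-x^\circ_{us})/(1-q_u)$.

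For a user $u$, a server $v$ and a middle server $t$, define
$$A_{ut}=\sum_{s\text{ tight}}x^\circ_{us}\pi_{st}-x^\circ_{ut},\qquad A'_{vt}=w\sum_{u\text{ ordinary}}x'_{uv}A_{ut}.$$
Apply Bansal's rounding (Fact 3 in Appendix B) to $A'$. This gives $\chi_t\in\{0,1\}$ for each middle server. Call $t$ *quiet* if $\chi_t=1$. Quiet servers will give up their long edges.

**Phase 3 - reassigning long edges.** Independently, each tight server $s$ starts a walk with probability $p_s=By_s$. By (3), $p_s\le800c\le1$. A walk ending at a middle server is *accepted* if that server is quiet. Any other walk is accepted with probability $1/2$. Let
$$b_{us}=\begin{cases}2x^\circ_{us}&\text{if $s$ is middle and not quiet},\\ 2x^\circ_{us}/p_s&\text{if $s$ started an accepted walk},\\ 0&\text{otherwise},\end{cases}$$
and $b_u=\sum_sb_{us}$. Form the fractional assignment
$$\tilde x_{us}=\begin{cases}\frac54b_{us}+\big(1-\frac54b_u\big)x'_{us}&\text{if $u$ is ordinary},\\[2pt] \frac{q_u}{b_u}b_{us}+(x_{us}-x^\circ_{us})&\text{otherwise}.\end{cases}$$

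**Phase 4 - shedding.** Erase the loops of each accepted walk, obtaining a simple *path* $s_0,\dots,s_m$. For each $j<m$, move mass $(j+1)\gamma$ from $s_j$ to $s_{j+1}$. Take this mass from the users of $K_{s_j}$, in proportion to $x_{us_j}$.

If $s=s_m$ is a spreader, consider its long arcs to middle servers that are not quiet. Let $G_s$ be their total $g$-weight. For each such arc $(s,t)$ and each $u\in K_s$, move mass
$$(m+1)\gamma\,wx_{us}z_{ut}/G_s$$
of user $u$ from $s$ to $t$. Thus, a path lowers the load of every tight server on it by exactly $\gamma$.

**Phase 5 - regrouping and rounding.** Join two servers if their distance is at most $a$. A minimal edge cover partitions the non-isolated servers into stars, each with at least two servers and diameter at most $2a$.

In a star of $k$ servers, give $\lceil k/2\rceil$ *outer* servers capacity $0.95$, and give the remaining *inner* servers capacity $1.2$. Redistribute the star's load within these capacities. All mass farther than $3/4$ from its current server goes to outer servers.

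Finally, use flow integrality to round the assignment within its support. This adds less than $w$ to each load.

## 6 Conclusion

Unless P = NP, the constant 2 of `BFlow` is optimal in the plane with general congestion functions, and in general metrics with linear congestion. In the latter setting, the achievable improvement is inverse-polylogarithmic, unless NP ⊆ BPP. The constant in Theorem 4 is very small, so `Shed` serves to locate this boundary and is not a practical replacement for `BFlow`. The exact exponent remains open. Our lower bounds do not apply when the plane and linear congestion are imposed together.

## References

[1] N. Bansal. On a Generalization of Iterated and Randomized Rounding. *ACM STOC*, 2019. arXiv:1811.01597.

[2] J. Beck and T. Fiala. "Integer-Making" Theorems. *Discrete Applied Mathematics*, 1981.

[3] E. Bortnikov, I. Cidon, and I. Keidar. Scalable Load-Distance Balancing in Large Networks. CCIT Report 587, Technion, 2006. Conference version in *DISC*, 2007.

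[4] E. Bortnikov, S. Khuller, J. Li, Y. Mansour, and J. Naor. The Load-Distance Balancing Problem. *Networks*, 2012.

[5] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The Complexity of Multiterminal Cuts. *SIAM J. Computing*, 1994.

[6] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A New Multilayered PCP and the Hardness of Hypergraph Vertex Cover. *SIAM J. Computing*, 2005.

[7] I. Dinur and D. Steurer. Analytical Approach to Parallel Repetition. *ACM STOC*, 2014. arXiv:1305.1979.

[8] T. Feder and D. Greene. Optimal Algorithms for Approximate Clustering. *ACM STOC*, 1988.

[9] C. Lund and M. Yannakakis. On the Hardness of Approximating Minimization Problems. *J. ACM*, 1994.

[10] D. Moshkovitz and R. Raz. Two-Query PCP with Subconstant Error. *J. ACM*, 2010.

[11] L. G. Valiant. Universality Considerations in VLSI Circuits. *IEEE Trans. Computers*, 1981.

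## A Hardness Proofs

### A.1 Linear Congestion

We apply two known polynomial-time reductions to the same 3-SAT formula, which we assume is large.

**Fact 1** [6] *For all $\beta,\xi>0$ there are an integer $q$ and a reduction to $q$-uniform hypergraphs $(V,E)$ with the following property. If the formula is satisfiable, some $\beta|V|$ or fewer vertices meet every hyperedge. Otherwise, every set of at least $\xi|V|$ vertices contains a hyperedge.*

A *label cover* instance is a bipartite graph on $X\cup Y$, with a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling satisfies $e=(x,y)$ if $\pi_e$ maps the label of $x$ to that of $y$.

**Fact 2** [7, Corollary 1.4] *There is a reduction to label cover instances of size $m$, with $|\Sigma|\le m$, with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a $1/\log^3m$ fraction.*

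These instances come from parallel repetition of the biregular instances of [10], so we take all vertices of $X$ to have the same degree. We may assume that $m$ and $|V|$ are at least the size of the formula. Fix $\xi=2^{-22}$ and $L=\lceil\log_2m\rceil$.

**Lemma 1** *One can construct, in randomized polynomial time, a universe $\Omega$ and sets $F_{x,\sigma}\subseteq\Omega$ for $x\in X$, $\sigma\in\Sigma$. Each element has at most two* owners *in $X$, and lies in $F_{x,\sigma}$ only if $x$ owns it. With probability at least $0.95$:*

1. *If the formula is satisfiable, some choice of one set $F_{x,\sigma_x}$ per $x$ covers $\Omega$.*
2. *Otherwise, for every $X'\subseteq X$ with $|X'|\ge\xi|X|$, every choice of at most $L$ sets per $x\in X'$ misses an element whose owners are all in $X'$.*

**Proof :** Draw $\lceil4^L(2L\ln(m+1)+3)\rceil$ random functions $f:\Sigma\to\{0,1\}$. There are at most $(m+1)^{2L}$ ordered pairs of disjoint subsets of $\Sigma$ of size at most $L$. By a union bound, with probability at least $1-e^{-3}$, each pair has a function that is 0 on the first subset and 1 on the second. Assume this holds.

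Create an element $(e,e',f)$ for each drawn $f$ and each ordered pair of edges $e=(x,y)$, $e'=(x',y)$, possibly equal. Its owners are $x$ and $x'$. Put it in $F_{x,\sigma}$ if $f(\pi_e(\sigma))=1$, and in $F_{x',\sigma}$ if $f(\pi_{e'}(\sigma))=0$. A labeling that satisfies all edges gives claim (1).

Suppose that lists of at most $L$ labels cover all elements owned within $X'$. Then, for any edges $(x,y)$ and $(x',y)$ with $x,x'\in X'$, the two projected lists intersect. Label each $x\in X'$ at random from its list. For each $y$ adjacent to $X'$, fix one edge from $X'$ and label $y$ at random from that projected list. Every edge leaving $X'$ is satisfied with probability at least $1/L^2$. Some labeling therefore satisfies a $\xi/L^2>1/\log^3m$ fraction of the edges, and the formula is satisfiable. □

**Lemma 2** *Let $J$ be a set of size $\lfloor\xi|V|\rfloor$. For each $v\in V$, let $\Gamma(v)$ consist of 18 independent uniform samples from $J$. For a sufficiently small constant $\beta>0$ and large $|V|$, with probability at least $0.9$:*

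1. *For every $W\subseteq V$ with $|W|\le\beta|V|$, the sets $\Gamma(v)$, $v\in W$, contain pairwise disjoint subsets of size 16.*
2. *For every $J'\subseteq J$ with $|J'|\le|J|/2$, at least $2^{-19}|V|$ vertices have $\Gamma(v)\cap J'=\emptyset$.*

**Proof :** The probability that some $i\le\beta|V|$ vertices have fewer than $16i$ neighbors is at most
$$\binom{|V|}i\binom{|J|}{16i}\Big(\frac{16i}{|J|}\Big)^{18i}\le\Big(\frac{e^{17}|V|}i\Big(\frac{16i}{|J|}\Big)^2\Big)^i\le(C_1\beta)^i,$$
for an absolute constant $C_1$. For small $\beta$, these terms sum to less than $0.05$. Hall's theorem gives claim (1).

For fixed $J'$, each vertex avoids $J'$ with probability at least $2^{-18}$. By Chernoff's bound, claim (2) fails for $J'$ with probability at most $\exp(-2^{-21}|V|)$. A union bound over the at most $2^{|J|}$ choices completes the proof. □

**Proof of Theorem 2 :** Choose $\beta$ as in Lemma 2, and small enough that $32\beta|V|\le\lfloor|J|/32\rfloor$. Apply Fact 1, and assume that the conclusions of both lemmas hold. Build the following instance.

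- For each $(v,x,\sigma)\in V\times X\times\Sigma$, there is a *set server* with co-located users of mass 1.
- For each $(j,x)\in J\times X$, there is a *relay* server. It is joined by edges of length $15/16$ to all set servers $(v,x,\sigma)$ with $j\in\Gamma(v)$.
- Each relay is joined by an edge of length $1/16$ to its own *guard*, a point holding users of mass $15/16$.
- A depot with $\lfloor|J|/32\rfloor|X|$ servers is joined to every guard by an edge of length $1/2$.
- For each hyperedge $\{v_1,\dots,v_q\}$ and each $(\omega_1,\dots,\omega_q)\in\Omega^q$, there is one *remote* user. It is joined by edges of length 1 to all set servers $(v_i,x,\sigma)$ with $\omega_i\in F_{x,\sigma}$.

Each user has mass $1/M$, where $M$ is $32L$ times the number of remote users. Since $q$ is constant, the instance has polynomial size.

*Satisfiable formulas.* Let $W$ be a vertex cover of size at most $\beta|V|$. For each $v\in W$ and $x\in X$, empty the server $(v,x,\sigma_x)$ by sending mass $1/16$ to each of 16 relays. By Lemma 2, no relay need be used twice. Split the guard of each used relay evenly between two fresh depot servers. Our choice of $\beta$ ensures that there are enough of them.

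All other guards use their own relays, and all other set servers keep their users. So far, every delay is at most 1. Each remote user is adjacent to an emptied set server, by Lemma 1. Assigning it there gives cost at most $1+1/L$.

*Unsatisfiable formulas.* Suppose that an assignment has cost below $2-1/L$. We first bound its loads.

- Every user not co-located with a set server is at distance at least 1 from it. Hence, set servers have load at most 1.
- Every user outside a relay's guard is at distance at least $15/16$ from that relay. Hence, relays have load at most $17/16$.
- Depot servers have load below 2.

Compare these with the *base loads* $1$, $15/16$ and $0$, respectively. The total load is at least the total base load. With $R=|J||X|$, the sum of all shortfalls below base load is therefore at most the sum of all excesses, which is at most
$$R/8+2R/32=3R/16.$$

Call a set server *open* if its load is below $1-1/L$, and a relay *drained* if its load is below $1/16$. Fewer than $RL$ set servers are open. A drained relay has shortfall above $7/8$, so fewer than $R/4$ relays are drained.

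The only servers at distance below 2 from a remote user are its adjacent set servers, at distance 1, and their adjacent relays, at distance $31/16$. Its server must therefore be an open server of the first kind or a drained server of the second.

Call $(v,x)$ *good* if no relay $(j,x)$ with $j\in\Gamma(v)$ is drained, and at most $L$ servers $(v,x,\sigma)$ are open. At least half of the $x\in X$ have at most $|J|/2$ drained relays. By Lemma 2, at least $2^{-20}|V||X|$ pairs meet the first condition. Fewer than $R\le2^{-22}|V||X|$ pairs violate the second. Thus, at least $2\xi|V||X|$ pairs are good.

It follows that at least $\xi|V|$ vertices belong to at least $\xi|X|$ good pairs each. By Fact 1, some hyperedge $\{v_1,\dots,v_q\}$ consists of such vertices. For each $i$, Lemma 1 supplies an element $\omega_i$ whose owners form good pairs with $v_i$, and which lies in no $F_{x,\sigma}$ with $(v_i,x,\sigma)$ open. The remote user of $(\omega_1,\dots,\omega_q)$ has no available server, a contradiction.

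The gap is $(2-1/L)/(1+1/L)\ge2-3/L$, and $L=\Omega(\log N)$. The reduction succeeds with probability at least $0.85$. An algorithm with a smaller ratio, repeated a constant number of times, would place 3-SAT in BPP. □

### A.2 The Euclidean Plane

**Proof of Theorem 3 :** Planar satisfiability is NP-hard when every clause has two or three literals, and every variable occurs twice positively and once negatively [5]. Draw the incidence graph on a grid of polynomial size, with edges as internally disjoint grid paths [11]. Scale the drawing by 10.

Place one *clause user* at each clause vertex. On each positive edge, place one *auxiliary user* at distance 1 from the variable vertex. Turn each edge into a *wire* by deleting length 1 at its clause end and, for positive edges only, length 2 at its variable end.

Distinct wires are at least $\sqrt2$ apart. Each clause or auxiliary user is at distance at least 1 from every wire. The only wires at distance below 2 from a clause user are those of its clause. For an auxiliary user, they are the wire of its own edge and the negative wire of its variable. In each of these cases, an endpoint of the wire is at distance exactly 1. No point is within distance 2 of both a clause user and an auxiliary user.

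Let $W$ be the number of wires, let $M=4W+1$, and let $p$ be a positive integer. Place servers at spacing $1/p$ along each wire, including both ends. Place $M$ users midway between every two consecutive servers. All servers have
$$\delta(i)=\begin{cases}0&i\le2,\\1&2<i\le M,\\2&i>M.\end{cases}$$
Any one server of a wire can be left empty, by assigning each group of $M$ users to its neighboring server on the side away from it.

Suppose that the formula is satisfiable. For a true variable, empty the variable end of its negative wire and the clause ends of its positive wires. For a false variable, empty the opposite ends. Every clause or auxiliary user now has an emptied server at distance 1, and no server receives more than two of them. The cost is $1+1/(2p)$.

Conversely, consider an assignment of cost below 2. No server has more than $M$ users. Call a server *light* if it has at most two. Every user at distance at least 1 from its server is on a light server.

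Take a wire with the largest number $j$ of light servers, and let it have $k$ servers in total. Its $M(k-1)$ users use either its own $k-j$ other servers, or the at most $jW$ light servers in the instance. Hence, $M(j-1)\le2jW$, which forces $j\le1$.

Set a variable to true exactly when its negative wire serves an auxiliary user. If a clause user is served by a negative wire, the only light server of that wire serves no auxiliary user, so the variable is false. If it is served by a positive wire, the auxiliary user of that edge must use the negative wire, so the variable is true. Every clause is therefore satisfied.

The gap is $2/(1+1/(2p))>2-1/p$. Moreover, $N$ is at most $p$ times a fixed polynomial in the formula's size. A sufficiently large polynomial $p$ thus satisfies $p\ge N^{1-\nu}$. □

## B Correctness and Performance Analysis of Shed

Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $c$, which is chosen last. We assume that $N$ is large, since smaller instances can be solved exhaustively. *With high probability* means with failure probability at most $N^{-3}$. We use $O(N)$ such events. The parameters satisfy
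$$\eta^2=\eta h/B=c\varepsilon,\qquad B\gamma=O(c),\qquad\gamma h=O(c\eta),\qquad\eta h=c^2,$$
and (3) gives $y_s\le200\theta_s$.

**Fact 3** [1, Theorem 1.2 and Section 5.1] *Let $H$ be a real matrix whose columns have $\ell_1$-norm at most $\mu$. In randomized polynomial time, one can sample a 0-1 vector $\chi$ such that $\|H(\chi-\frac12\mathbf1)\|_\infty\le2\mu$ and, for every fixed vector $f$ and $\tau>0$,*
$$\Pr\big[\,|f\cdot(\chi-\tfrac12\mathbf1)|\ge\tau\,\big]\le2\exp\Big(-\Omega\Big(\frac{\tau^2}{\|f\|_2^2+\tau\|f\|_\infty}\Big)\Big).$$

**Lemma 3** *Constraints (1)–(8) are feasible.*

**Proof :** Let $x$ be an optimal assignment. Set $y_s=1$ if $s$ serves a user at distance at least $a/2$, and $y_s=0$ otherwise. For $u\in K_s$, set $z_{ut}=y_sx_{ut}$.

The load of a server $s$ is at most $1-d(u,s)$ for each of its users $u$. This gives (2), (3), (5) and (8). Constraints (1), (4) and (6) are immediate.

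For (7), suppose that $z_{ut}=1$ for some $u\in K_s$. Either $t=s$, or $d(u,t)\ge a-r\ge a/2$ because $s$ is isolated. In both cases $y_t=1$, so the load of $t$ is at most $1-a/2$. □

**Lemma 4** *Every server $t$ has $\mathrm{in}(t)\le y_t$. Every tight server $s$ satisfies*
$$w\sum_{u\in K_s}x_{us}\ge1-a/4,\qquad \mathrm{in}(s)+ay_s/4\le\mathrm{out}(s)\le y_s,$$
*and $g_{st}\le\eta y_s$ on long arcs.*

**Proof :** Since $1/(1-d)\ge1+d$, constraint (2) gives $w\sum_ux_{us}d(u,s)\le\theta_s$. A tight server thus has mass at most $4\varepsilon/r=a/8$ outside its core. Its core mass is at least $1-4\varepsilon-a/8\ge1-a/4$.

The cores are disjoint and $x\le1$, so (7) gives $\mathrm{in}(t)\le y_t$. For tight $s$, it also gives
$$\mathrm{in}(s)+w\sum_{u\in K_s}z_{us}\le(1-a/2)y_s.$$
By (6), $\mathrm{out}(s)=w\sum_{u\in K_s}x_{us}(y_s-z_{us})$. This is at most $y_s$, and at least
$$(1-a/4)y_s-w\sum_{u\in K_s}z_{us}\ge\mathrm{in}(s)+ay_s/4.$$
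The last claim follows from (8). □

In particular, every tight server that a walk starts at or reaches has $\mathrm{out}(s)>0$, so walks are well defined. Let $P^j(s,t)$ be the probability that the walk from $s$ makes at least $j$ steps and is at $t$ after $j$ steps. Put $\rho=1-a/8$.

**Lemma 5** *For every server $t$ and $j\ge0$, we have $\sum_{s\text{ tight}}y_sP^j(s,t)=O(\rho^jy_t)$.*

**Proof :** Let $\phi_j(t)=\sum_s\mathrm{out}(s)P^j(s,t)$. We show by induction that $\phi_j(t)\le\rho^j\mathrm{out}(t)$ for tight $t$. This holds for $j=0$. A step from $s$ to $t$ has probability at most $g_{st}/(\rho\,\mathrm{out}(s))$. Hence, for every server $t$,
$$\phi_{j+1}(t)\le\rho^{j-1}\mathrm{in}(t).$$
For tight $t$, Lemma 4 gives $\mathrm{in}(t)\le(1-a/4)\mathrm{out}(t)\le\rho^2\mathrm{out}(t)$, completing the induction. The lemma follows from the display, since $y_s\le(4/a)\mathrm{out}(s)$ and $\mathrm{in}(t)\le y_t$. □

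Consequently, walks terminate almost surely, and the expected total length of the sampled walks is $O(BN)$. Also, every middle server $t$ satisfies
$$\sum_sy_s\pi_{st}=O(y_t)=O(\eta).\tag{9}$$

**Lemma 6** *We have $\|A'(\chi-\frac12\mathbf1)\|_\infty=O(c\varepsilon)$. Each of the following holds with high probability: $|A_u\cdot(\chi-\frac12\mathbf1)|\le1/40$ for a given user $u$, and $G_s=\Omega(y_s)$ for a given spreader $s$.*

**Proof :** Since $\sum_vx'_{uv}=1$, constraint (5) and bound (9) give
$$\sum_v|A'_{vt}|\le w\sum_u|A_{ut}|\le\eta\sum_sy_s\pi_{st}+\eta y_t=O(\eta^2).$$
Fact 3 gives the first claim.

The row $A_u$ has $\ell_1$-norm at most $q_u\le1$. By (4) and (9), its entries are $O(\eta)$ in absolute value. By Fact 3, the stated bound fails with probability at most $2\exp(-\Omega(1/\eta))\le N^{-3}$.

For a spreader $s$, the long arcs to middle servers have total weight at least $(a/8)(a/4)y_s$, and each has weight at most $\eta y_s$. Normalize these weights to sum to 1. The same tail bound shows that, with high probability, at least a quarter of the weight leads to servers that are not quiet. □

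Fix $\chi$ satisfying all these conclusions. The remaining random choices are independent across tight servers.

**Lemma 7** *With probability $1-O(N^{-2})$, $\tilde x$ is a fractional assignment with the following properties.*

1. *Every server $v$ has load at most $1-\theta_v+\varepsilon$.*
2. *If $x^\circ_{us}=0$, then $x_{us}/4\le\tilde x_{us}\le1.2\,x_{us}$.*
3. *Quiet servers, and tight servers that started no accepted walk, use no long edges.*

**Proof :** A walk from $s$ is accepted with probability $\frac12+\sum_t\pi_{st}(\chi_t-\frac12)$. Therefore,
$$\mathbb E[b_u]=q_u+2A_u\cdot(\chi-\tfrac12\mathbf1).$$
By (4), each tight server contributes at most $2/B$ to $b_u$. Chernoff's bound and Lemma 6 give $|b_u-q_u|\le1/10$ with high probability. It follows that
$$\frac14\le\frac{1-\frac54b_u}{1-q_u}\le1.2\quad\text{for ordinary users},\qquad \frac{q_u}{b_u}\le\frac54\quad\text{for the others}.$$
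Thus, $\tilde x$ is a fractional assignment, and claim (2) holds. Claim (3) holds by construction.

For claim (1), define
$$Q_v=w\sum_{u\text{ ordinary}}x'_{uv}q_u,\qquad Y_v=w\sum_{u\text{ ordinary}}x'_{uv}b_u.$$
By Lemma 6, $\mathbb E[Y_v]\ge Q_v-O(c\varepsilon)$. The contribution of middle servers to $Y_v$ is fixed and nonnegative. By (5), each tight server contributes at most $2\eta/B$. Chernoff's lower tail gives, with high probability,
$$Y_v\ge\tfrac45\mathbb E[Y_v]-O(\eta h/B),\qquad\text{so}\qquad Q_v-\tfrac54Y_v\le O(c\varepsilon).$$

The second summands in the definition of $\tilde x$ place load
$$w\sum_u(x_{uv}-x^\circ_{uv})+Q_v-\tfrac54Y_v\le1-\theta_v+O(c\varepsilon)$$
on $v$. The first summands place at most $\frac54w\sum_ub_{uv}$. By (5), this is $O(\eta^2)$ for middle $v$ and $O(\eta/B)$ for tight $v$, and it is zero otherwise. The total increase is $O(c\varepsilon)\le\varepsilon$. □

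**Lemma 8** *With probability $1-O(N^{-2})$, the following hold in Phase 4.*

1. *Every server $t$ sends mass $O(c\theta_t+c\eta)$, and receives mass $O(c\theta_t+c\eta)$ along arcs of paths.*
2. *Every middle server $t$ receives mass $O(c\theta_t)$ from spreaders.*

**Proof :** Let $\omega:S\to[0,1]$ be supported either on one server or on spreaders. Define
$$Z_\omega=\sum_{\text{paths}}\ \sum_j(j+1)\,\omega(s_j).$$
Each path contributes at most one nonzero term. Its vertex $s_j$ was visited by the original walk at some time at least $j$.

Fix a constant $\kappa>0$ with $e^\kappa\rho<1$. Using independence, the inequality $e^{\omega z}-1\le\omega e^z$, and Lemma 5, we obtain
$$\mathbb E\big[e^{\kappa Z_\omega}\big]\le\exp\Big(\sum_{s,j,t}p_sP^j(s,t)\,\omega(t)\,e^{\kappa(j+1)}\Big)\le\exp\Big(O\Big(B\sum_t\omega(t)y_t\Big)\Big).$$
By Markov's inequality, with high probability,
$$Z_\omega=O\Big(B\sum_t\omega(t)y_t+h\Big).\tag{10}$$

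For claim (1), let $\omega$ be the indicator of $t$. Both masses are at most $\gamma Z_\omega=O(cy_t+c\eta)$.

For claim (2), let $\omega(s)=g_{st}/(\eta y_s)$ for spreaders $s$ with $(s,t)$ long, and let $\omega$ be zero elsewhere. By Lemma 4, $\omega\le1$ and $\sum_s\omega(s)y_s\le y_t/\eta$. Since $G_s=\Omega(y_s)$, the mass received is $O(\gamma\eta Z_\omega)$. By (10), this is $O(cy_t+c^2\varepsilon)$, which is $O(c\theta_t)$ because $\theta_t\ge4\varepsilon$. □

**Proof of Theorem 4 :** Assume the conclusions of Lemmas 6–8.

First, the moves of Phase 4 are possible. A tight server $s$ sends total mass $O(c)$. A move of total mass $\mu$ takes mass $O(\mu)\,wx_{us}$ from user $u\in K_s$. For moves along paths this follows from Lemma 4. For spreading it follows from (6) and $G_s=\Omega(y_s)$. By Lemma 7, mass at least $wx_{us}/4$ is available, which suffices for small $c$.

Next, consider distances. If $g_{st}>0$, some user of $K_s$ has an edge to $t$, so all of $K_s$ is within $1+2r$ of $t$. If the arc is short, all of $K_s$ is within $1-\eta+2r$ of $t$. A path enters a middle server only if that server is quiet, and only by a short arc. Spreading uses only edges.

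After Phase 4, isolated servers therefore satisfy the following bounds.

| Server | Radius at most | Load at most |
|---|---|---|
| tight, on no path | $1-\eta$ | $1+\varepsilon$ |
| tight, on some path | $1+2r$ | $1+\varepsilon-\gamma$ |
| middle, quiet | $1-\eta+2r$ | $1+\varepsilon+O(c\eta)$ |
| middle, not quiet | $1$ | $1-\theta_s+\varepsilon+O(c\theta_s)$ |
| roomy | $1+2r$ | $1-\theta_s+\varepsilon+O(c\theta_s)$ |

For small $c$, each row sums to at most $2-2\varepsilon$. The second row uses $\gamma=2r+3\varepsilon$, and the fourth uses $\theta_s\ge4\varepsilon$. The others use $\varepsilon,r=O(c\eta)$, together with $\theta_s\ge\eta$ in the last row.

A non-isolated server has radius at most $1+2r$ and load at most $1+\varepsilon+O(c)\le1.01$. By (2), its mass at distance above $3/4$ was at most $1/4$ under $x$. By Lemmas 7 and 8, this mass is now at most $0.3+O(c)\le0.31$.

In a star of $k\ge2$ servers, the outer capacity is at least $0.475k$, and the total capacity is at least $0.95k+0.25k/3>1.01k$. The redistribution of Phase 5 is therefore possible. It increases distances by at most $0.02$. Inner servers then have cost at most $0.77+1.2$, and outer servers have cost at most $1.02+2r+0.95$. Both are below $2-2\varepsilon$.

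Rounding adds less than $w\le\varepsilon$. The final cost is at most $2-\varepsilon=2-c^3/h^2$ times the optimum. All phases take expected polynomial time. Stopping each attempt after a sufficiently large polynomial number of steps leaves a success probability of at least $2/3$. □
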